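\documentclass[letterpaper]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem} \newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary} \newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}} \newcommand{\one}{\mathbf{1}}

\begin{document}
\title{On One-Sided Covering Codes and the Dimension of Simple Games under Small Quotas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A simple game tells which coalitions of $n$ players win and which lose. Olsen used covering codes to express any simple game as the intersection of $(1+o(1))2^n/n$ weighted games with integer weights and quotas at most $n$. Let $d_{n,q}$ be the number of weighted games needed in the worst case if the weights are non-negative integers and the quotas are at most $q$, and let $M_n=\binom{n}{\lfloor n/2\rfloor}$. We prove that $d_{n,q}=(2+o(1))M_n/n$ whenever $\log\log n\le q=o(n)$. The upper bound holds for all larger $q$ as well. It gains a factor of order $\sqrt n$ over Olsen's bound while using far smaller numbers. For quota $2$ we show that $O(M_n\log^*n/n)$ games suffice, by covering any Sperner family with that many Hamming balls of radius $1$. This answers a question of Olsen and is optimal up to the factor $\log^*n$. For unrestricted weights, a factor $2$ remains between the bounds.
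\end{abstract}

\section{Introduction}

Suppose that a system has to decide, for any group of agents, whether the group is strong enough to carry out a task, and that extra agents never do any harm. Such a system is a \emph{simple game}. The agents are called players, and the groups are called winning or losing coalitions.

The most convenient simple games are the \emph{weighted} ones, where we add up the weights of the players and compare the sum with a quota. The \emph{dimension} of a simple game is the least number of weighted games having that game as their intersection~\cite{TZ}. We write $d_n$ for the largest dimension of a game with $n$ players. The cost of a representation also depends on the size of the numbers in it, so we let $d_{n,q}$ be the corresponding maximum when the weights must be integers and the quotas at most $q$. Clearly $d_n\le d_{n,q}$.

Put $M_n=\binom{n}{\lfloor n/2\rfloor}$. The construction of Taylor and Zwicker~\cite{TZ} gives $d_{n,1}\le M_n$. Olsen~\cite{Olsen} proved that one weighted game per ball suffices if the maximal losing coalitions are covered by Hamming balls of radius $1$. His quotas are at most $n$, so his theorem gives $d_{n,n}\le K_n$, where $K_n=(1+o(1))2^n/n$ is the size of a smallest binary covering code of length $n$ and radius $1$~\cite{KP}.

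Our main result is that, for every $\varepsilon>0$, all large $n$ and all $q\ge2$,
\begin{equation}\label{eq:main}
d_{n,q}\le\Bigl(2+\varepsilon+O_\varepsilon\Bigl(\frac{\log^*n}{\log q}\Bigr)\Bigr)\frac{M_n}{n}\enspace .
\end{equation}
Here $\log^*$ is the iterated logarithm, and $M_n/n$ has order $2^n/n^{3/2}$. We also prove that $d_{n,q}\ge(2-o(1))M_n/n$ for $q=o(n)$. Together, the two bounds determine the worst case asymptotically for a wide range of quotas:
\begin{equation}\label{eq:sharp}
d_{n,q}=(2+o(1))\frac{M_n}{n}\qquad\mbox{for }\log\log n\le q=o(n)\enspace .
\end{equation}

The upper bound has three ingredients. A single game with quota $2^\ell$ can serve a chain of $\ell$ codewords, provided that they cover coalitions from below. There are almost perfect codes for this one-sided way of covering. Finally, monotonicity allows us to cover cheaply what such a code misses. We do not determine the leading constant of $d_n$, and for constant $q\ge 2$ our bounds differ by a factor of order $\log^*n$.

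\section{Related Work}

Olsen, Kurz and Molinero~\cite{OKM} proved that $d_n\ge M_n/n$, using the constant weight codes of Graham and Sloane~\cite{GS}. Up to duality, the dimension is the threshold number of a monotone boolean function~\cite{HIP}, and in that language the same bound was obtained by Zuev and Trishin~\cite{ZT}. Other work on the dimension concerns complete simple games~\cite{OS,Kurz} and particular voting rules, such as that of the Council of the European Union~\cite{LM}.

The paper closest to ours is Olsen's~\cite{Olsen}. It ends with two questions: whether the structure of the maximal losing coalitions permits smaller covers, and whether there are better ways of splitting these coalitions among weighted games. We answer both in the affirmative. The packing version of the first question was solved by Gunby, He, Narayanan and Spiro~\cite{GHNS}, who showed that a Sperner family with minimum distance $3$ has $O(M_n/n)$ members. Our Corollary~\ref{cor:sperner} is a covering counterpart of their result, with an extra factor $\log^*n$. Like them, we compare the effects of removing players, adding players and doing both.

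One-sided (asymmetric) covering codes were studied by Cooper, Ellis and Kahng~\cite{CEK}, who found their order of magnitude. They are closely related to Tur\'an systems~\cite{Pik,GKPW}. From~\cite{CEK,KSV,Pik} we take the idea of covering most words first and using fresh coordinates for the rest. We need the exact leading constant layer by layer, and we prove the required statement in Lemma~\ref{lem:code}. It combines the familiar concatenation of colorings with a Hamming code on block parities (see, e.g., \cite{KP}) with Preparata codes and hypergraph matchings.

\subsection{Outline of the Paper}

Section~\ref{sec:prelim} fixes the notation and lists the known results that we use. Section~\ref{sec:upper} describes the construction and runs it on an example. Section~\ref{sec:tech} analyzes it and ends with the main theorem. The lower bound is proved in Section~\ref{sec:lower}, and Section~\ref{sec:concl} discusses what remains open.

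\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$ and take logarithms to base $2$. We often use the estimate $M_n=(1+o(1))2^n\sqrt{2/(\pi n)}$.

\subsection{Simple Games}

\begin{definition}
A simple game $\Gamma$ on $N=[n]$ divides the subsets of $N$ into winning and losing coalitions in such a way that $\emptyset$ loses, $N$ wins, and supersets of winning coalitions win. The game is the weighted game $[q;w_1,\dots,w_n]$, where $w_i\ge0$, if a coalition wins precisely when its total weight is at least $q$.
\end{definition}

A coalition wins in an intersection of games if it wins in each of them. The inclusion-maximal losing coalitions form a family $L^M$ that determines the game. It is a \emph{Sperner family}, meaning that none of its members contains another.

\begin{definition}
For a positive integer $q$, the $q$-dimension of $\Gamma$ is the least number of weighted games, with non-negative integer weights and integer quotas at most $q$, whose intersection is $\Gamma$. Its maximum over the simple games on $[n]$ is $d_{n,q}$.
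\end{definition}

A weight above the quota can be lowered to the quota, so $q$ bounds all numbers in the representation. A game with quota $1$ has just one maximal losing coalition. Hence the $1$-dimension is $|L^M|$, and $d_{n,1}=M_n$ by Sperner's theorem.

\subsection{Covering Codes}

We write $x+j$ and $x-i$ for the result of adding or removing a player. These coalitions are the \emph{upper} and \emph{lower neighbors} of $x$. A \emph{layer} consists of all coalitions of one size. A \emph{segment} is a chain of coalitions with consecutive sizes.

\begin{definition}
A coalition $c$ covers $x$ from below if $c\subseteq x$ and $|x\setminus c|\le1$. A family $C$ covers a family $X$ from below if every member of $X$ is covered from below by a member of $C$.
\end{definition}

We use the Chernoff--Hoeffding and bounded differences inequalities~\cite{AS}, and the following three results. Recall that the Hamming code of length $m=2^s-1$ contains a fraction $1/(m+1)$ of all words, and that every other word has distance $1$ from exactly one codeword.

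\begin{fact}[\cite{ZZS,BLW}]\label{f:prep}
For $m=4^s-1$ with $s\ge2$, the Hamming code of length $m$ can be partitioned into $(m+1)/2$ classes of minimum distance $5$, namely translates of a Preparata code.
\end{fact}

\begin{fact}[\cite{PS,Kahn}]\label{f:nibble}
Fix $m$ and let $\Delta\to\infty$. An $m$-uniform hypergraph with degrees at most $\Delta$, in which two vertices lie in at most one edge, has chromatic index at most $(1+o(1))\Delta$. So if it has $e$ edges, it has a matching of size at least $(1-o(1))e/\Delta$.
\end{fact}

\begin{fact}[\cite{BTK}]\label{f:chains}
The subsets of $[s]$ can be partitioned into $M_s$ segments.
\end{fact}

\section{The Upper Bound}\label{sec:upper}

The construction rests on the following lemma. For $\ell=1$ it produces the games with quota $2$ that appear in~\cite{Olsen}.

\begin{lemma}\label{lem:chain}
Let $\Gamma$ be a simple game and let $z_0\subset\dots\subset z_{\ell-1}$ be a segment. There is a weighted game $\Gamma'$ with integer weights and quota at most $2^\ell$ such that
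\begin{itemize}
\item every losing coalition of $\Gamma'$ loses in $\Gamma$, and
\item every losing coalition of $\Gamma$ that is covered from below by some $z_h$ loses in $\Gamma'$.
\end{itemize}
\end{lemma}

\begin{proof}
If $z_0$ wins, take $[1;1,\dots,1]$. Otherwise, let $z_e$ be the last losing member of the segment. The later members cover no losing coalition, so we ignore them. We use the quota $2^{e+1}$. The players in $z_0$ get weight $0$, and the player in $z_h\setminus z_{h-1}$ gets weight $2^{h-1}$ for $1\le h\le e$. Thus $z_h$ has weight $2^h-1$. For $j\notin z_e$, let $h(j)$ be the largest $h\le e$ such that $z_h+j$ loses in $\Gamma$, and give $j$ the weight $2^{e+1}-2^{h(j)}$. If there is no such $h$, give $j$ the weight $2^{e+1}$.

Any two players outside $z_e$ reach the quota together. A coalition whose only player outside $z_e$ is $j$ stays below the quota exactly when $h(j)$ exists and the other players weigh less than $2^{h(j)}$, that is, when they all belong to $z_{h(j)}$. So the losing coalitions of $\Gamma'$ are the subsets of $z_e$ and of the coalitions $z_{h(j)}+j$. Both claims follow.
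\end{proof}

We now turn the lemma into an algorithm and follow a small game through it.

\subsection{Input}
We are given a simple game $\Gamma$ and a bound $q\ge2$, and we put $\ell=\lfloor\log q\rfloor$. In our example, $N=[6]$, $q=4$ and
$$L^M=\{\{1,3\},\{1,4\},\{1,2,5\},\{1,2,6\},\{3,4,5\}\}\enspace .$$

\subsection{Step 1}
Choose a set $Q\subseteq N$ and partition its subsets into segments with at most $\ell$ members each. In the example, we take $Q=\{2\}$ and the single segment $\sigma=\{\emptyset,\{2\}\}$.

\subsection{Step 2}
For every segment $\sigma$, choose a family $C_\sigma$ of subsets of $N\setminus Q$ that covers
$$L_\sigma=\{x\subseteq N\setminus Q: x\cup z\in L^M\mbox{ for some }z\in\sigma\}$$
from below. In the example, $L_\sigma=\{\{1,3\},\{1,4\},\{1,5\},\{1,6\},\{3,4,5\}\}$, and we take $C_\sigma=\{\{1\},\{3,4\}\}$.

\subsection{Step 3}
For every $\sigma$ and every $c\in C_\sigma$, apply Lemma~\ref{lem:chain} to the segment $\{c\cup z:z\in\sigma\}$.

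\subsection{Output}
Return these $\sum_\sigma|C_\sigma|$ weighted games. A winning coalition of $\Gamma$ wins in all of them and a member of $L^M$ loses in at least one, so their intersection is $\Gamma$. In the example,
$$\Gamma=[4;0,1,3,3,2,2]\cap[2;2,2,0,0,1,2]\enspace .$$
The method of~\cite{Olsen} needs three balls here, since $\{1,3\}$, $\{1,2,5\}$ and $\{3,4,5\}$ have pairwise distances at least $3$.

Suitable choices in Steps 1 and 2 lead to~(\ref{eq:main}). Table~\ref{tab} shows the resulting bounds.

\begin{table}[ht]
\centering
\caption{Bounds on $d_{n,q}$. The first row is classical, and the last lower bound is from~\cite{ZT,OKM}.}\label{tab}
\begin{tabular}{|c|c|c|}
\hline
Quota & Lower bound & Upper bound\\
\hline
$q=1$ & $M_n$ & $M_n$\\
$q\ge2$ fixed & $(2-o(1))M_n/n$ & $O(M_n\log^*n/n)$\\
$\log\log n\le q=o(n)$ & $(2-o(1))M_n/n$ & $(2+o(1))M_n/n$\\
unrestricted & $M_n/n$ & $(2+o(1))M_n/n$\\
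\hline
\end{tabular}
\end{table}

\section{Technical Details for the Upper Bound}\label{sec:tech}

Most of each $C_\sigma$ will come from one fixed code, which we construct first. We then develop a tool for the coalitions that are left over, and finally we count the games.

\subsection{An Almost Perfect Code}

A typical coalition has about $n/2$ upper neighbors, so we aim for a code of density $2/n$. We obtain it from a coloring in which the lower neighbors of a typical coalition show almost every color, with almost no repetitions. Such colorings are built by repeatedly applying a lemma about grids.

In the grid $[g]^m$, a \emph{$j$-line} is obtained by fixing all coordinates except the $j$th, and an \emph{$\{i,j\}$-plane} by fixing all except the $i$th and the $j$th. The \emph{position} of a $j$-line in an $\{i,j\}$-plane is its $i$th coordinate.

\begin{lemma}\label{lem:grid}
Fix $m\ge3$ and $0<\delta<\gamma<1$, let $g\to\infty$, and put $g'=\lceil2g/(2-\gamma)\rceil$. For every $j\in[m]$ and $Y\subseteq[g]$ there is a partial coloring $\phi_{j,Y}$ of the $j$-lines with colors from $[g']$ such that the following hold.
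\begin{itemize}
\item[(a)] Take an $\{i,j\}$-plane and sets $Y_i,Y_j\subseteq[g]$, and color the lines of the plane by $\phi_{i,Y_i}$ and $\phi_{j,Y_j}$. Then no color occurs twice among the $j$-lines with position in $Y_i$ and the $i$-lines with position in $Y_j$, taken together.
\item[(b)] If $Y$ is a uniformly random set of a given size at most $\delta g$, then the expected fraction of $j$-lines left uncolored by $\phi_{j,Y}$ is $o(1)$, uniformly in that size.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\beta=1/(2-\gamma)$ and $\Delta=2^{2-m}\beta g$. Declare each line \emph{early} with probability $\beta$ and \emph{late} with probability $1-\beta=(1-\gamma)\beta$. A \emph{slot} is a pair $(\Pi,\alpha)$ of a plane and a color. Give each slot to one of the two directions of its plane by a fair coin. All these choices are independent. For a line $\lambda$ and a color $\alpha$, let $e(\lambda,\alpha)$ consist of $\lambda$ and the $m-1$ slots $(\Pi,\alpha)$ with $\Pi\supset\lambda$. Any two of its elements determine it.

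For each $j$ we define two $m$-uniform hypergraphs. The vertices of $\mathcal E_j$ are the early $j$-lines and the slots given to $j$. The vertices of $\mathcal L_j$ are the late $j$-lines and the slots whose plane has $j$ as a direction but which were given to the other direction. In both, the edges are the sets $e(\lambda,\alpha)$ contained in the vertex set.

The degree of a line is binomial with parameters $g'$ and $2^{1-m}$. The degree of a slot is binomial with parameters $g$ and $2^{2-m}\beta$ in $\mathcal E_j$, and with parameters $g$ and $2^{2-m}(1-\beta)$ in $\mathcal L_j$. By Chernoff's inequality we can fix an outcome in which each direction has $\Theta(g^{m-1})$ late lines, the slots of each $\mathcal L_j$ have degree $(1+o(1))(1-\gamma)\Delta$, and all other degrees are $(1+o(1))\Delta$.

\emph{Early lines.} By Fact~\ref{f:nibble}, each $\mathcal E_j$ has a matching that misses only $o(g^{m-1})$ vertices. If $e(\lambda,\alpha)$ is in this matching, we put $\phi_{j,Y}(\lambda)=\alpha$ for all $Y$, and we \emph{label} each slot $(\Pi,\alpha)$ of the edge by the position of $\lambda$ in $\Pi$.

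\emph{Late lines.} Delete the unlabeled slots from $\mathcal L_j$. This removes $o(g^m)$ of its $\Theta(g^m)$ edges. Let $\mathcal L_{j,Y}$ be obtained by also deleting the slots with label in $Y$. We choose a maximum matching of $\mathcal L_{j,Y}$ and put $\phi_{j,Y}(\lambda)=\alpha$ for each of its edges $e(\lambda,\alpha)$.

\emph{Proof of (a).} Consider a color $\alpha$ in the plane $\Pi$, and suppose by symmetry that $(\Pi,\alpha)$ was given to $i$. An $i$-line of $\Pi$ with color $\alpha$ is early and a $j$-line with color $\alpha$ is late. There is at most one of each, since we used matchings. If both exist, then the position of the $i$-line is the label of the slot, and this label is not in $Y_j$.

\emph{Proof of (b).} We need two properties of the labels in $\mathcal L_j$.

First, the slots of an edge $e(\lambda,\alpha)$ have different labels. Suppose that those of the $\{i,j\}$-plane and the $\{i',j\}$-plane both had label $a$, and let $u$ be the point of $\lambda$ with $u_j=a$. The $i$-line and the $i'$-line through $u$ would both be early with color $\alpha$. The $\alpha$-slot of the plane that they span would then have been given to both $i$ and $i'$.

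Second, for a vertex $w$ and $a\in[g]$, at most $m$ edges at $w$ contain a slot other than $w$ with label $a$. If $w$ is a line, then each plane through $w$ has at most one slot in $\mathcal L_j$ with label $a$, because the early line at position $a$ has at most one color. Now let $w=(\Pi,\alpha)$ for an $\{i,j\}$-plane $\Pi$, and let $i'\ne i,j$. The $i'$-lines through the points $u\in\Pi$ with $u_j=a$ lie in a common plane, so at most one of them is early with color $\alpha$. Hence each $i'$ accounts for at most one edge.

Let $Y$ contain each element independently with probability $\gamma$, and put $\Delta'=(1-\gamma)^{m-1}\Delta$. By the first property, an edge survives in $\mathcal L_{j,Y}$ with probability $(1-\gamma)^{m-1}$. So the expected number of edges is $(1-o(1))\Delta'$ times the number of late $j$-lines. For a vertex $w$, count the edges at $w$ whose other vertices all survive. For lines and for slots alike, the mean of this count is at most $(1+o(1))\Delta'$. By the second property and the bounded differences inequality, the count exceeds its mean by $g^{2/3}$ with probability $\exp(-\Omega(g^{1/3}))$. Thus $\mathcal L_{j,Y}$ has maximum degree at most $(1+o(1))\Delta'$ with probability $1-o(1)$. It always has $O(g^m)$ edges, so Fact~\ref{f:nibble} shows that the expected fraction of unmatched late lines is $o(1)$.

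Finally, a uniformly random set of a given size at most $\delta g$ can be coupled to lie inside $Y$ with probability $1-o(1)$, and shrinking $Y$ cannot decrease the size of a maximum matching.
\end{proof}

For a coloring $v$ of the subsets of $[b]$, let $v[x]$ be the set of colors of the lower neighbors of $x$. Call $\delta\in(0,1)$ \emph{attainable} if, for every $\varepsilon>0$, there are arbitrarily large $b$ and colorings $v$ with at most $b/(2\delta)$ colors such that the average of $|v[x]|$ over all $x\subseteq[b]$ is at least $(1-\varepsilon)b/2$.

\begin{lemma}\label{lem:attain}
Every $\delta\in(0,1)$ is attainable.
\end{lemma}

\begin{proof}
The coloring $v(x)=\sum_{i\in x}i\bmod b$ of~\cite{GS} shows that $1/2$ is attainable. It is therefore enough to show that if $\delta$ is attainable, then so is every positive $\delta'<\delta(2-\delta)$.

Choose $\delta<\delta_1<\gamma<1$ with $\delta'<\delta(2-\gamma)$. Given $\varepsilon$, choose $m\ge8/\varepsilon$ as in Fact~\ref{f:prep}, so large that $(m+1)\delta'<m\delta(2-\gamma)$. Let $T$ be the Hamming code of length $m$, with its partition into classes. For a large $b$, take a coloring $v$ with colors in $[g]$, where $g=\lfloor b/(2\delta)\rfloor$, whose average is at least $(1-\varepsilon/2)b/2$. Apply Lemma~\ref{lem:grid} with $m$, $\delta_1$ and $\gamma$. Let $v_1,\dots,v_m$ arise from $v$ by independent random permutations of $[g]$.

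Write a subset of $[mb]$ as $c=(c_1,\dots,c_m)$ with $c_i\subseteq[b]$, and let $\tau(c)$ be the vector of the parities of the $|c_i|$. If $\tau(c)\notin T$, there is a unique unit vector $e_j$ with $\tau(c)+e_j\in T$. Let $\lambda$ be the $j$-line through $(v_1(c_1),\dots,v_m(c_m))$, and give $c$ the color
$$\bigl(\mbox{the class of }\tau(c)+e_j,\ \ \phi_{j,\,v_j[c_j]}(\lambda)\bigr)\enspace .$$
Call $c$ \emph{regular} if this color is defined, and give the other sets any of these colors. The number of colors is at most $(m+1)g'/2$, which is at most $mb/(2\delta')$ for large $b$.

All but a fraction $o(1)$ of the sets $c$ satisfy $|c_i|\le\delta_1g$ for all $i$. For such a set with $\tau(c)\notin T$, the line $\lambda$ is uniformly random, and $v_j[c_j]$ is an independent uniformly random set of a fixed size at most $\delta_1g$. By Lemma~\ref{lem:grid}(b), we can fix the permutations so that the fraction of irregular sets is at most $1/(m+1)+o(1)\le1/m$. On average, a set then has at most $b$ irregular lower neighbors.

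Now let $\tau(x)\notin T$. A regular lower neighbor of $x$ that arises in block $i$ uses a codeword $\tau(x)+e_i+e_j$ with $j\ne i$. Two different codewords of this form have distance at most $4$, so they lie in different classes. The neighbors that use one such codeword arise in blocks $i$ and $j$. Their lines lie in one $\{i,j\}$-plane, and they are exactly of the kind considered in Lemma~\ref{lem:grid}(a), with $Y_i=v_i[x_i]$ and $Y_j=v_j[x_j]$. Consequently, two regular lower neighbors of $x$ have different colors unless they arise in the same block $i$ and have the same $v_i$-color.

The number of colors on the lower neighbors of such an $x$ is thus at least $\sum_i|v[x_i]|$ minus the number of irregular lower neighbors. Ignoring the sets with $\tau(x)\in T$ lowers the average by at most $mb/(m+1)\le b$. The new average is therefore at least $(1-\varepsilon/2)mb/2-2b\ge(1-\varepsilon)mb/2$.
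\end{proof}

\begin{lemma}\label{lem:code}
For every $\varepsilon>0$ and all large $p$, there is a family $H$ of subsets of $[p]$ such that every layer contains at most $(2+\varepsilon)M_p/p$ members of $H$ and at most $\varepsilon M_p$ sets that have no lower neighbor in $H$.
\end{lemma}

\begin{proof}
Let $\xi>0$ be small. By Lemma~\ref{lem:attain}, we can fix $b$ and a coloring $v$ of the subsets of $[b]$ by residues modulo $g$, where $g\le(1+\xi)b/2$, such that $|v[x]|$ has average at least $(1-\xi)b/2$. In particular, $g\ge(1-\xi)b/2$. Choose $h=\lfloor p/b\rfloor$ disjoint blocks of size $b$ in $[p]$, let $x_i$ be the part of $x$ in block $i$, and color $x$ by
$$\Bigl(\sum_iv(x_i)\bmod g,\ \ \sum_ii|x_i|\bmod h\Bigr)\enspace .$$
The lower neighbors of $x$ show at least $\sum_i|v[x_i]|$ of these $gh$ colors.

We choose the members of $H$ of size $k-1$ separately for each $k$. If $\binom pk\le\varepsilon M_p$, we take none. Otherwise $k=(1/2+o(1))p$, so each block of a random $k$-set is asymptotically uniform. On average, the lower neighbors of a $k$-set then show at least $(1-3\xi)gh$ colors. Take the $(k-1)$-sets of a random color. Their expected number is at most $M_p/(gh)\le(2+5\xi)M_p/p$, and the expected number of $k$-sets without a lower neighbor among them is at most $3\xi M_p$. By Markov's inequality, some color meets both requirements if $(2+5\xi)/(2+\varepsilon)+3\xi/\varepsilon<1$. This holds for small $\xi$.
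\end{proof}

\subsection{Covering the Remainder}\label{sec:rem}

Fix $0<\eta<1/4$ and let $n$ be large. Define $\kappa_1=2^{10}$ and $\kappa_{l+1}=2^{\kappa_l/16}$, and let $t$ be the least index with $2^{\kappa_t}\ge n$. Then $t=O(\log^*n)$. In this subsection, coalitions are subsets of a set $N'$ that contains disjoint blocks $R_1,\dots,R_t$ of sizes
$$r_l=\lfloor\eta n2^{-l}\rfloor\ge n^{3/4}\enspace .$$
A coalition $x$ is \emph{balanced on $R_l$} if $|x\cap R_l|$ differs from $r_l/2$ by at most $r_l^{2/3}$. It is \emph{balanced} if this holds for all $l$. Let $x^\downarrow$ be obtained from $x$ by removing one uniformly random member in each block, and $x^\uparrow$ by adding one uniformly random non-member in each block, whenever this is possible.

Our aim is to show that coalitions are cheap to cover from below if $x^\downarrow$, or $x^\uparrow$, is likely to lie in a given small family. Fix one of the two directions. For a function $f$ on coalitions, let $A_lf(x)$ be the average of $f$ over the neighbors of $x$ in that direction that arise in $R_l$. If $x$ is not balanced on $R_l$, let $A_lf(x)=0$. The matrix $A_l$ is non-negative, with row sums at most $1$ and column sums at most $1+O(r_l^{-1/3})$. So a product of distinct $A_l$ has column sums at most $2$. Operators that involve different blocks commute. For balanced $x$, the value $A_1\cdots A_t\one_S(x)$ is the probability that $x^\downarrow$, respectively $x^\uparrow$, lies in $S$.

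\begin{lemma}\label{lem:round}
Let $1\le l\le t$, $B=A_{l+1}\cdots A_t$, $r=r_l$, $\kappa=\kappa_l$ and $\theta\ge8/\kappa$. For every family $S$ there are random families $C$ and $S'$ with
$$\E|C|\le144\kappa^8|S|/r\enspace ,\qquad \E|S'|\le\kappa^5(2^{-\kappa}+1/r)|S|\enspace ,$$
such that every $x$ with $A_lB\one_S(x)\ge\theta$ is covered from below by $C$ or satisfies $B\one_{S'}(x)\ge\theta/4$.
\end{lemma}

\begin{proof}
Put $F=A_l\one_S$ and define the mutually adjoint operators
$$Df(y)=\frac1r\sum_{i\in y\cap R_l}f(y-i)\enspace ,\qquad Uf(y)=\frac1r\sum_{j\in R_l\setminus y}f(y+j)\enspace .$$
Writing $\|f\|^2=\sum_yf(y)^2$, we first find non-negative functions $G_1,G_2$ with
\begin{equation}\label{eq:factor}
F\le DG_1+r^{-1/2}G_2\enspace ,\qquad\|G_1\|^2+\|G_2\|^2\le9|S|\enspace .
\end{equation}
In the downward case, take $G_1=3\cdot\one_S$ and $G_2=0$. In the upward case we have $F\le3U\one_S$, and we use the factorization argument of Douglas~\cite{Dou}. The matrix $UD-DU$ is diagonal with entries $(r-2|y\cap R_l|)/r^2\le1/r$. The matrix $J=DU+I/r$ is positive definite, so we can put $\psi=J^{-1}U\one_S$. Then $\|D\psi\|^2=\langle\psi,UD\psi\rangle\le\langle\psi,J\psi\rangle$, while
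$$\langle\psi,J\psi\rangle=\langle D\psi,\one_S\rangle\le\|D\psi\|\sqrt{|S|}\enspace .$$
Hence $\|U\psi\|^2+\|\psi\|^2/r=\langle\psi,J\psi\rangle\le|S|$. Since $U\one_S=DU\psi+\psi/r$, the functions $G_1=3|U\psi|$ and $G_2=3r^{-1/2}|\psi|$ satisfy~(\ref{eq:factor}).

For integers $0\le h<\kappa$, define
$$Z_h=\{c:G_1(c)\ge2^h/\kappa\}\enspace ,\qquad T_h=\{y:D\one_{Z_h}(y)\ge2^{-h}/\kappa\}\enspace .$$
The row and column sums of $D$ are at most $1$. So $|Z_h|\le9\kappa^24^{-h}|S|$ and $|T_h|\le9\kappa^32^{-h}|S|$. Pointwise,
$$G_1\le\frac1\kappa+\sum_{h<\kappa}\frac{2^h}\kappa\one_{Z_h}+\kappa2^{-\kappa}G_1^2\enspace .$$
By~(\ref{eq:factor}), a coalition $y$ with $F(y)\ge4/\kappa$ therefore lies in some $T_h$, or satisfies $D(G_1^2)(y)\ge2^\kappa/\kappa^2$ or $G_2(y)^2\ge r/\kappa^2$. At most $9\kappa^2(2^{-\kappa}+1/r)|S|$ coalitions satisfy one of the last two inequalities, and we put them into $S'$.

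Number the players of $R_l$ by $1,\dots,r$, and let the \emph{residue} of a coalition be the sum of its players in $R_l$ modulo $r$. The coalitions $y-i$ with $i\in y\cap R_l$ have different residues. For each $h$, draw $2^{h+3}\kappa^2$ residues independently and uniformly. Let $D_hf(y)$ be the average, over these draws, of the value of $f$ at the coalition $y-i$ with the drawn residue, counting $0$ if there is none. The operator $D_h$ involves only the block $R_l$.

For $y\in T_h$, the number of draws that lead into $Z_h$ is binomial with mean at least $8\kappa$. By Chernoff's inequality,
\begin{equation}\label{eq:sample}
D_h\one_{Z_h}(y)\ge2^{-h-1}/\kappa
\end{equation}
fails with probability at most $e^{-\kappa}$. Whenever it fails for some $h$ with $y\in T_h$, we put $y$ into $S'$. This adds at most $18\kappa^3e^{-\kappa}|S|$ coalitions in expectation, and the bound on $\E|S'|$ follows.

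Put $c$ into $C$ if, for some $h$, its residue was drawn for $h$ and $B\one_{Z_h}(c)\ge2^{-h}/\kappa^3$. At most $2^{h+1}\kappa^3|Z_h|\le18\kappa^52^{-h}|S|$ coalitions satisfy this inequality, and the residue of each is drawn with probability at most $2^{h+3}\kappa^2/r$. Summing over $h$ gives the bound on $\E|C|$.

Suppose that $BF(x)\ge\theta$ and that $C$ does not cover $x$. For every $h$ we then have $BD_h\one_{Z_h}(x)=D_hB\one_{Z_h}(x)\le2^{-h}/\kappa^3$. By~(\ref{eq:sample}), this gives $B\one_{T_h\setminus S'}(x)\le2/\kappa^2$. Since $F\le1$, we also have $F\le4/\kappa+\one_{S'}+\sum_h\one_{T_h\setminus S'}$. Applying $B$ yields $B\one_{S'}(x)\ge\theta-6/\kappa\ge\theta/4$.
\end{proof}

\begin{lemma}\label{lem:rem}
For every family $S$, the balanced coalitions $x$ with $\Pr(x^\downarrow\in S)\ge1/6$ can be covered from below by $O(|S|/(\eta n))$ coalitions. The same holds for $x^\uparrow$. The implied constant is absolute.
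\end{lemma}

\begin{proof}
Start with $S_1=S$. For $l=1,\dots,t$, apply Lemma~\ref{lem:round} to $S_l$ with $\theta=4^{1-l}/6\ge8/\kappa_l$, and let $S_{l+1}=S'$. A coalition that we have to cover and that escapes all $t$ rounds belongs to $S_{t+1}$, and we let it cover itself.

Put $s_l=\E|S_l|$. For $l<t$ we have $r_l\ge n^{3/4}\ge2^{3\kappa_l/4}$, so
$$\kappa_{l+1}^8s_{l+1}\le2^{\kappa_l/2}\cdot2\kappa_l^52^{-3\kappa_l/4}s_l\le\kappa_l^8s_l/4\enspace .$$
Moreover, $s_{t+1}\le2\kappa_t^5s_t/r_t$ because $2^{\kappa_t}\ge n$. The expected size of the cover is thus at most
$$\sum_{l=1}^t\frac{146\kappa_l^8s_l}{r_l}\le146\kappa_1^8|S|\sum_{l=1}^t\frac{4^{1-l}2^{l+1}}{\eta n}=O\Bigl(\frac{|S|}{\eta n}\Bigr)\enspace .$$
\end{proof}

\subsection{Counting the Weighted Games}

The last lemma is a form of Lubell's averaging argument~\cite{Lub}. A pair $y\subset y'$ of coalitions \emph{spans} $k$ if $|y|\le k<|y'|$. It is \emph{split} if $y$ loses and $y'$ wins.

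\begin{lemma}\label{lem:split}
Consider a fixed collection of pairs $y\subset y'$ with non-negative masses, such that for every $k$ the pairs spanning $k$ have total mass at most $a$. If the players of a simple game are permuted uniformly at random, then the expected mass of the split pairs is at most $a$.
\end{lemma}

\begin{proof}
Let $\mu_k$ be the fraction of losing coalitions in layer $k$. A pair is split with probability $\mu_{|y|}-\mu_{|y'|}$, which is the sum of $\mu_k-\mu_{k+1}$ over the $k$ that it spans. These differences are non-negative, and their sum over all $k$ is $1$.
\end{proof}

We can now state and prove the main theorem.

\begin{theorem}\label{thm:upper}
For every $\varepsilon>0$ there are $K$ and $n_0$ such that, for all $n\ge n_0$ and all integers $q\ge2$,
$$d_{n,q}\le\Bigl(2+\varepsilon+K\frac{\log^*n}{\log q}\Bigr)\frac{M_n}n\enspace .$$
\end{theorem}

\begin{proof}
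We may assume $q\le n$, since $d_{n,q}$ is non-increasing in $q$ and $\log^*n/\log n\to0$. Fix a small $\eta>0$ and put $\ell=\lfloor\log q\rfloor$. All implied constants below are absolute, and $n$ is large in terms of $\eta$.

\emph{The fixed choices.} Split $N$ into a set $Q$ of size $s=\lceil\sqrt n\rceil$, blocks $R_1,\dots,R_t$ as in Section~\ref{sec:rem}, and a set $P$ of size $p\ge(1-\eta)n-s$. Put $N'=N\setminus Q$. Let $H$ be the family of subsets of $P$ given by Lemma~\ref{lem:code} with the parameter $\eta^2$.

In Step 1, we let $Q$ itself form a segment and cut the rest of the partition in Fact~\ref{f:chains} into segments with at most $\ell$ members. For the segment $\{Q\}$ we take $C_\sigma=L_\sigma$. For the other segments we put every unbalanced subset of $N'$ into $C_\sigma$. By Hoeffding's inequality, this uses at most $2^{n-s}+2^{n+1}t\exp(-2n^{1/4})=o(M_n/n)$ codewords.

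From now on, $\sigma$ ranges over the segments other than $\{Q\}$. We can make the cuts so that their number $\nu$ is at most $2^s/\ell+M_s\le2^{s+1}/\ell$. Hence
\begin{equation}\label{eq:nu}
\nu M_{n-s}\le4M_n/\ell\enspace .
\end{equation}
Let $\sigma^-$ be the smallest member of $\sigma$, and let $\sigma^+$ be its largest member with one further player of $Q$ added. None of these choices depends on the game. We now permute the players of the game at random, which does not change its $q$-dimension, and define
$$Y_\sigma=\{x\subseteq N':x\cup\sigma^+\mbox{ loses}\}\enspace ,\qquad X_\sigma=\{x\subseteq N':x\cup\sigma^-\mbox{ loses}\}\setminus Y_\sigma\enspace .$$
By maximality, $L_\sigma\subseteq X_\sigma$. It remains to cover the balanced members of $X_\sigma$.

\emph{The main part.} Put $C^0_\sigma=\{c\in X_\sigma:c\cap P\in H\}$. Then $\sum_\sigma|C^0_\sigma|$ counts the split pairs among the pairs $(c\cup\sigma^-,c\cup\sigma^+)$ with $c\cap P\in H$. Such a pair spans $k$ exactly when $|c\cup z|=k$ for some $z\in\sigma$. So the number of pairs spanning $k$ is at most the number of $k$-subsets of $N$ whose part in $P$ belongs to $H$. Lemmas~\ref{lem:code} and~\ref{lem:split} give
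\begin{equation}\label{eq:c0}
\E\sum_\sigma|C^0_\sigma|\le2^{n-p}(2+\eta^2)\frac{M_p}p\le(2+O(\eta))\frac{M_n}n\enspace .
\end{equation}

\emph{The size of the remainder.} Let $S_\sigma$ consist of the $x\in X_\sigma$ for which no $i\in x\cap P$ has $x-i\in C^0_\sigma$. Consider first those $x\in S_\sigma$ for which $x\cap P$ has no lower neighbor in $H$. The argument just given bounds their expected number, summed over $\sigma$, by $2^{n-p}\eta^2M_p\le2\eta^2M_n$. For every other $x\subseteq N'$, fix in advance a player $i\in x\cap P$ with $(x\cap P)-i\in H$. If $x\in S_\sigma$, then $x-i\notin X_\sigma$, so the pair $((x-i)\cup\sigma^+,x\cup\sigma^+)$ is split. At most $\nu M_{n-s}$ pairs of this form span any $k$. By~(\ref{eq:nu}),
\begin{equation}\label{eq:s}
\E\sum_\sigma|S_\sigma|\le2\eta^2M_n+4M_n/\ell\enspace .
\end{equation}

We need two more families, defined only through coalitions for which the random step is possible:
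\begin{align*}
V_\sigma&=\{x\in Y_\sigma:\Pr(x^\uparrow\notin Y_\sigma)\ge1/12\}\enspace ,\\
W_\sigma&=\{x\notin Y_\sigma:\Pr(x^\downarrow\in Y_\sigma)\ge1/12\}\enspace .
\end{align*}
Give each possible pair $(x\cup\sigma^+,x^\uparrow\cup\sigma^+)$ the probability of that value of $x^\uparrow$ as its mass. Only $t$ sizes of $x$ can span a given $k$ for a given $\sigma$, so the mass spanning $k$ is at most $t\nu M_{n-s}$. Each member of $V_\sigma$ contributes split mass at least $1/12$. The same reasoning applies to $W_\sigma$, and we obtain
\begin{equation}\label{eq:vw}
\E\sum_\sigma(|V_\sigma|+|W_\sigma|)\le96\,tM_n/\ell\enspace .
\end{equation}

\emph{Covering the remainder.} Fix the permutation and a balanced $x\in S_\sigma$. Choose $x^\downarrow=x\setminus T$ and $x^\uparrow=x\cup T'$ independently, and put $x^*=(x\setminus T)\cup T'$. One of the following three events always occurs, so one of them has probability at least $1/3$.

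Case 1: $x^\downarrow\notin Y_\sigma$. Then $x^\downarrow\in X_\sigma$, and in fact $x^\downarrow\in S_\sigma$. Indeed, suppose that $x^\downarrow-i\in C^0_\sigma$ with $i\in x\cap P$. The coalition $x-i$ lies between the members $x^\downarrow-i$ and $x$ of $X_\sigma$, so it belongs to $X_\sigma$. It has the same part in $P$ as $x^\downarrow-i$, so it belongs to $C^0_\sigma$, contradicting $x\in S_\sigma$. If this event has probability at least $1/3$, then $\Pr(x^\downarrow\in S_\sigma)\ge1/3$.

Case 2: $x^\downarrow\in Y_\sigma$ and $x^*\notin Y_\sigma$. If this event has probability at least $1/3$, then for at least one sixth of the choices of $T$ its conditional probability is at least $1/6$. A random upward step from $x^\downarrow$ avoids $T$ with probability at least $1-3t/r_t\ge1/2$, and given that it does, its result is distributed as $x^*$. Hence $\Pr(x^\downarrow\in V_\sigma)\ge1/6$.

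Case 3: $x^*\in Y_\sigma$. We always have $x^\uparrow\notin Y_\sigma$. If this event has probability at least $1/3$, the argument of Case 2 with the roles of $T$ and $T'$ exchanged gives $\Pr(x^\uparrow\in W_\sigma)\ge1/6$.

Three applications of Lemma~\ref{lem:rem} therefore cover the balanced members of $S_\sigma$ with $O((|S_\sigma|+|V_\sigma|+|W_\sigma|)/(\eta n))$ coalitions. We put these and $C^0_\sigma$ into $C_\sigma$, which completes Step 2. By~(\ref{eq:c0})--(\ref{eq:vw}), some permutation gives
$$\sum_\sigma|C_\sigma|\le\Bigl(2+O(\eta)+O\Bigl(\frac t{\eta\ell}\Bigr)\Bigr)\frac{M_n}n\enspace ,$$
including the $o(M_n/n)$ codewords chosen at the start. Since $t=O(\log^*n)$ and $\ell\ge\frac12\log q$, the theorem follows when $\eta$ is small enough.
\end{proof}

Quotas as small as $\log\log n$ already make the last term negligible.

\begin{corollary}\label{cor:dn}
If $\log q/\log^*n\to\infty$, then $d_n\le d_{n,q}\le(2+o(1))M_n/n$.
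\end{corollary}

For $q=2$, every segment has a single member $z$, and the coalitions $c\cup z$ with $c\in C_{\{z\}}$ cover $L^M$ from below. Every non-empty Sperner family other than $\{N\}$ is the family $L^M$ of a simple game. So we also get small covers to feed into Olsen's theorem itself.

\begin{corollary}\label{cor:sperner}
Every Sperner family on $n$ players can be covered from below by $O(M_n\log^*n/n)$ coalitions, and hence by that many Hamming balls of radius $1$.
\end{corollary}

A ball of radius $1$ contains at most $n/2+2$ members of the middle layer, so only the factor $\log^*n$ could be improved in the order of this bound.

\section{The Lower Bound}\label{sec:lower}

We now show that the constant $2$ is best possible for sublinear quotas. In a sparse random game on the middle layer, a weighted game can handle little more than the upper neighbors of one coalition and the lower neighbors of another. A small quota makes the second group negligible.

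\begin{theorem}\label{thm:lower}
Fix $0<\alpha\le1/4$. For $q\le\alpha n$,
$$d_{n,q}\ge\Bigl(\frac2{1+8\sqrt\alpha}-o(1)\Bigr)\frac{M_n}n\enspace .$$
\end{theorem}

\begin{proof}
Put $k=\lfloor n/2\rfloor$, $p=\sqrt\alpha/2\le1/4$ and $m=\lceil3\log n\rceil$. Let $A$ contain each $k$-set independently with probability $p$. The losing coalitions of our game $\Gamma$ are the members of $A$ and the sets of size less than $k$.

A \emph{swap} at a coalition replaces one member by one non-member. Call a $k$-set $x$ \emph{exceptional} if one of the following holds.
\begin{itemize}
\item[(i)] There are two sets of $m$ swaps at $x$, with no player involved in both sets, such that applying one swap from each set always gives a member of $A$.
\item[(ii)] There are a neighbor $c_0$ of $x$ and $s$ different swaps at $c_0$, where $0\le s<8m$, with results $c_1,\dots,c_s$, such that more than $p^{s+1}n/2+n^{2/3}$ players $j$ not involved in these swaps satisfy $c_h\triangle\{j\}\in A$ for all $0\le h\le s$.
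\end{itemize}
The $m^2$ coalitions in (i) are distinct, so (i) has probability at most $n^{4m}p^{m^2}=o(1)$. In (ii), the coalitions $c_h\triangle\{j\}$ are distinct, and at most $n/2+2$ players $j$ give them the right size. By Hoeffding's inequality, (ii) has probability at most $n^{O(m)}\exp(-n^{1/3})=o(1)$. We can therefore fix $A$ with at least $(p-o(1))M_n$ non-exceptional members.

Consider a weighted game $\Gamma'$ with integer weights and quota at most $q$ that occurs in a representation of $\Gamma$. Its losing $k$-sets belong to $A$, and we bound the number of non-exceptional ones. Order the players by non-decreasing weight. An \emph{inversion} of a coalition is a swap that replaces a member by an earlier player. Applying an inversion does not increase the weight. We regard the inversions of a coalition as the edges of a bipartite graph on its members and non-members.

\emph{Claim.} If a non-exceptional $k$-set $x$ loses in $\Gamma'$, then some player is involved in all but fewer than $8m$ of its inversions.

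Suppose not. We find two sets of $m$ edges with no common vertex, which makes $x$ exceptional by (i). If some vertex has degree at least $2m$, take $m$ edges avoiding it, and then $m$ edges at that vertex avoiding those. Otherwise, all degrees are less than $2m$, and there are at least $8m$ edges. Divide the members into parts $I_1$ and $I_2$ such that $I_1$ meets between $4m$ and $6m$ edges. Then $I_2$ meets at least $2m$ edges. Divide the non-members into two parts that each receive at least $m$ edges from $I_1$. One of these parts receives at least $m$ edges from $I_2$, and we combine them with edges between $I_1$ and the other part. This proves the claim.

The maximum degree is attained by the last member of $x$ or by its first non-member. Let $j$ be such a player, and call $c=x\triangle\{j\}$ the \emph{center} of $x$. The inversions of $c$ are exactly the inversions of $x$ that do not involve $j$, so their number $s$ is less than $8m$. Applying any one of them to $x$ gives a member of $A$. By (ii), at most $p^{s+1}n/2+n^{2/3}$ of the sets that we are counting have the center $c$.

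A coalition of a given size is determined by the numbers of non-members preceding each of its members. So the number of such coalitions with $s$ inversions is at most the number of partitions of the integer $s$, which is at most $\min(2^s,e^{3\sqrt s})$. In particular, there are only $n^{o(1)}$ centers. The centers of sizes $k\pm1$ with $s\ge1$ account for at most
$$\sum_{s\ge1}2^sp^{s+1}n+n^{2/3+o(1)}\le4p^2n+o(n)$$
sets. There is one coalition of each size with $s=0$. The one of size $k-1$ accounts for at most $pn/2+n^{2/3}$ sets. The one of size $k+1$, say $c$, wins in $\Gamma'$. If $c-j$ loses, then $j$ has positive weight, and $c$ has at most $q$ members of positive weight because the weights are integers. So $c$ accounts for at most $q$ sets.

Altogether, at most
$$pn/2+\alpha n+4p^2n+o(n)=(1+8\sqrt\alpha+o(1))pn/2$$
non-exceptional members of $A$ lose in $\Gamma'$. Each of the at least $(p-o(1))M_n$ such members must lose in some game of the representation, and the bound follows.
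\end{proof}

Letting $\alpha$ tend to $0$ and using Corollary~\ref{cor:dn}, we obtain~(\ref{eq:sharp}) in a slightly larger range.

\begin{corollary}
If $\log q/\log^*n\to\infty$ and $q=o(n)$, then $d_{n,q}=(2+o(1))M_n/n$.
\end{corollary}

\section{Conclusion}

For quotas between $\log\log n$ and $o(n)$, there is no longer an asymptotic gap between the upper and the lower bound. The progress on the upper bound, from~\cite{TZ} through~\cite{Olsen} to Theorem~\ref{thm:upper}, is
$$M_n\ \rightarrow\ (1+o(1))\frac{2^n}n\ \rightarrow\ (2+o(1))\frac{M_n}n=(1+o(1))\sqrt{\frac8\pi}\,\frac{2^n}{n^{3/2}}\enspace .$$

We leave two questions open. The first is whether the factor $\log^*n$ is needed for constant quotas and in Corollary~\ref{cor:sperner}. In our proof, it is the number of rounds in Lemma~\ref{lem:rem}.

The second is the asymptotic value of $nd_n/M_n$, which lies between $1$ and $2+o(1)$. Theorem~\ref{thm:lower} shows that a smaller constant than $2$ cannot be obtained with sublinear quotas. By~\cite{OKM}, $d_n$ is at least the size of any code of length $n$, constant weight $\lfloor n/2\rfloor$ and minimum distance $4$. A smaller constant would therefore also improve the packing bound $M_n/(\lceil n/2\rceil+1)$ for these codes by a constant factor.

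\end{document}
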